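# Limits of the Stein effect for truncated estimators of a bounded multivariate normal mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $X\sim N_p(\theta,I_p)$ with $\|\theta\|\le m$, the maximum likelihood estimator (mle) is the truncation of $X$ onto the parameter space. Kortbi and Marchand improved on it under squared error loss by truncating $aX$ instead. We determine how far this device can be taken when $aX$ is replaced by an arbitrary pilot estimator chosen without reference to $m$. In every dimension, $X$ is, up to null sets, the only pilot whose truncation is at least as good as the mle for all large $m$. If the requirement is imposed only for $m\le M$, a sharp threshold appears as $p\to\infty$. Let $c\ge0$ and $y$ be fixed, and let
$$M^2=p^2\left(\tfrac12\log p+\tfrac34\log\log p+\tfrac14\log\pi-\tfrac12-y\right).$$
When $y>\frac12\log(1+c^2)$, an explicit pilot meets the requirement and attains the asymptotically optimal average risk on the sphere $\|\theta\|=c\sqrt p$. When $y<\frac12\log(1+c^2)$, every pilot that meets it has an exponentially small average gain on that sphere. Linear shrinkage pilots and the positive-part James–Stein pilot fail as soon as $m\ge\sqrt{2\pi}\,p$.

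*AMS 2020 subject classifications.* 62C15, 62F10, 62F30, 62H12.

*Keywords and phrases:* Restricted parameters, truncation, simultaneous dominance, maximum likelihood, Stein effect, multivariate normal, sharp threshold.

## 1 Introduction

Let $X\sim N_p(\theta,I_p)$, where $\theta$ is known to lie in $\Theta(m)=\{\theta\in\mathbb R^p:\|\theta\|\le m\}$, and measure an estimator by its risk $\mathcal R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. Accounts of such restricted problems are given in [11] and [13]. The usual way to respect the constraint is to compute a *pilot* estimator $\delta(X)$, with $\delta:\mathbb R^p\to\mathbb R^p$ a Borel function, and to apply the truncation
$$T_m(x)=(m\wedge\|x\|)\,\frac{x}{\|x\|},\qquad T_m(0)=0 .$$
The pilot $X$ yields the mle $T_mX$. For a given $m$ the mle is inadmissible, and many improvements tailored to $m$ are known; see Marchand and Perron [10] and Fourdrinier and Marchand [6].

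Kortbi and Marchand [9] observed that, for $p\ge3$, the mle truncates an inadmissible estimator, and they studied the pilots $aX$ with $0\le a<1$. They showed that dominance is decided on the boundary of $\Theta(m)$. They also computed the limiting relative gain $h(a,d,c)$ over the mle for $m=d\sqrt p$ and $\|\theta\|=c\sqrt p$. A feature of these pilots is that one choice can serve many radii. For instance, their Theorem 3.1(b) provides, for each $M<\sqrt p$, a value of $a$ that works for all $m\le M$.

This raises the question of how much a better pilot could achieve. A pilot that is free to depend on $m$ can reproduce any $\Theta(m)$-valued estimator, so the question has content when the pilot is kept fixed and $m$ varies. Put
$$\Delta_\delta(\theta,m)=\mathcal R(\theta,T_mX)-\mathcal R(\theta,T_m\delta),$$
and call $\delta$ **safe at $m$** if $\Delta_\delta(\theta,m)\ge0$ for all $\theta\in\Theta(m)$. A pilot that is safe over a range of radii can be reported in place of $X$ to users who each impose their own valid bound from that range, and none of them will lose.

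We obtain two main results. The first is that the Stein effect does not survive truncation: for every $p$, a pilot that is safe at all large $m$ equals $X$ almost everywhere (Theorem 3.1). No equivariance or smoothness is assumed.

The second identifies, as $p\to\infty$, the largest range $m\le M$ over which safety is compatible with a real gain (Theorem 3.2). Linear and positive-part James–Stein shrinkage cannot go beyond $M=\sqrt{2\pi}\,p$ (Proposition 3.1). The true limit is larger:
$$M\sim p\sqrt{\tfrac12\log p}.$$
We locate it up to a term $o(1)$ in $M^2/p^2$, for each sphere $\|\theta\|=c\sqrt p$. Below the threshold, one explicit pilot attains the envelope $\max_a h(a,d,c)$ of the gains in [9]. Above it, the gain of every safe pilot, averaged over the sphere, is exponentially small.

The closest antecedent of the first result is due to Brown and Hwang [5]. They proved that $X$ cannot be improved upon simultaneously for all losses that are nondecreasing functions of $\|\delta-\theta\|$, a criterion introduced by Hwang [7]. Our losses $\|T_m\delta-\theta\|^2$ are not of that form, and here it is the constraint that varies. A different anomaly of projections, concerning least squares under nested constraints, is studied in [1]. As for methods, we use the conditional risk decomposition of [10], Stein's integration by parts [12], sign change arguments in the manner of [8] and [9], and Bayes risk comparisons of the type introduced by Blyth [3] and Brown [4]. The main additional ingredient is a prior on pairs $(\theta,m)$ for which $X$ is nearly a Bayes pilot.

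Section 2 develops two tools for the difference in risks. Section 3.1 treats fixed $p$, and Section 3.2 establishes the threshold. Section 4 has closing comments, and facts about special functions are gathered in the Appendix.

## 2 A boundary criterion and an integral inequality

Write $R=\|X\|$, $r=\|x\|$, $\lambda=\|\theta\|$ and $k=(p-1)/2$. Let $\phi_p$ be the $N_p(0,I_p)$ density, $|\Theta(m)|$ the volume of $\Theta(m)$, and $A_p=p|\Theta(1)|$. With $\rho=I_{p/2}/I_{p/2-1}$ the ratio of modified Bessel functions, set $\gamma_\lambda(r)=\lambda\rho(\lambda r)$. The properties of $\rho$ listed in Lemma 5.1 will be used freely.

Let $n_\lambda(r)$ be the average of $\phi_p(x-\theta)$ over $\|\theta\|=\lambda$, and let $f_\lambda$ be the density of $R$. Then
$$f_\lambda(r)=A_pr^{p-1}n_\lambda(r),\qquad n_\lambda'(r)/n_\lambda(r)=\gamma_\lambda(r)-r .\tag{2.1}$$
The Bayes estimator for the uniform prior on this sphere is $\gamma_\lambda(r)x/r$. For $\delta(x)=g(r)x/r$, we have from [10]
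$$\mathcal R(\theta,\delta)=\lambda^2-E_\theta\,\gamma_\lambda(R)^2+E_\theta\{g(R)-\gamma_\lambda(R)\}^2 .\tag{2.2}$$

**Lemma 2.1.** *Let $\delta(x)=g(r)x/r$ with $0\le g(r)\le r$, and define*
$$G_\lambda(r)=\{r\wedge\lambda-g(r)\wedge\lambda\}\,\{r\wedge\lambda+g(r)\wedge\lambda-2\gamma_\lambda(r)\}.$$
*Then $\Delta_\delta(\theta,\lambda)=\int_0^\infty G_\lambda f_\lambda\,dr$ for $\|\theta\|=\lambda$. Moreover, $\delta$ is safe at all $m\le M$ if and only if this integral is nonnegative for all $\lambda\in(0,M]$.*

**Proof.** By (2.2),
$$\Delta_\delta(\theta,m)=E_\theta\int_0^m2\{v-\gamma_\lambda(R)\}\,1\{g(R)<v<R\}\,dv .$$
Taking $m=\lambda$ gives the formula. Since $\gamma_\lambda\le\lambda$, the right side is nondecreasing in $m\ge\lambda$, which gives the criterion. $\square$

We now prepare for arbitrary pilots. For $\lambda,r>0$ and a unit vector $w$, let
$$H(\lambda,r)=-\frac{\partial}{\partial r}\int_{\Theta(\lambda)}\phi_p(rw-\theta)\,d\theta,\qquad \tau(r)=\frac kr+\frac{(k+1)^2}{2r^3}.$$

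**Lemma 2.2.** *The function $H$ is positive, and*
$$\frac{\partial}{\partial\lambda}\log H(\lambda,r)=\frac{r}{\rho(\lambda r)}-\lambda\le r-\lambda+\frac p\lambda .\tag{2.3}$$
*Moreover, $H(r+v,r)\le H(r,r)\,e^{\tau(r)v-v^2/2}$ for $v\ge0$.*

**Proof.** The divergence theorem gives $H=A_p\lambda^{p-1}n_\lambda(r)\rho(\lambda r)$. Polar coordinates give $\partial H/\partial\lambda=-A_p\lambda^{p-1}n'_\lambda(r)$. With (2.1), this proves the equality in (2.3). By Lemma 5.1(b),
$$z/\rho(z)\le z+\min\{p,\ k+(k+1)^2/(2z)\}.$$
The first term of the minimum yields the inequality in (2.3). The second yields $\partial_\lambda\log H\le r-\lambda+\tau(r)$ for $\lambda\ge r$, and we integrate. $\square$

For $V\in(0,\infty]$, define
$$J_V(\beta,\tau)=\int_0^V(\tau-v)\,e^{(\tau-\beta)v-v^2/2}\,dv .$$
Both of our impossibility results come from the next lemma.

**Lemma 2.3.** *Let $0<\ell\le1$ and $4\sqrt p\le L\le M\le\infty$, with $L$ finite. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, zero on $[0,L)$ and not identically zero, and put $q(\lambda)=\exp(-\int_0^\lambda\psi)$. Assume that:*

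**(A)** *$\lambda^2/4\ge\frac12+p\log(\lambda/\ell)$ for all $\lambda\ge L$;*

**(B)** *for each finite $r\in[L/4,M]$, there are $V\in(\tau(r),\infty]$ and $\beta$ such that $\psi\le\beta$ on $[r,r+V)$ and $J_V(\beta,\tau(r))\le0$.*

*Then every pilot $\delta$ that is safe at all finite $m\in[L/4,M]$ satisfies*
$$\int_{\Theta(L/4)}\|T_{L/4}\delta(x)-x\|^2\,dx\le64\,|\Theta(\ell)|^2+32\int_{\|\theta\|>M}\|\theta\|^2q(\|\theta\|)\,d\theta .\tag{2.4}$$

**Proof.** *Step 1: priors with a hole.* For $b\ge\ell$, consider the finite prior with density $q(\|\theta\|)1\{\|\theta\|>b\}$. Denote its marginal density at $x$ by $N_b(r)$. Its posterior mean is $\Gamma_b(r)x/r$, where $\Gamma_b=r+N_b'/N_b$.

For $r>0$, $\Gamma_b(r)$ is a posterior average of $\gamma_\lambda(r)$ over $\lambda>b$. It is therefore positive, continuous and strictly increasing in $b$, and it tends to infinity with $b$. It is also strictly increasing in $r$, since its derivative is a posterior variance.

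An integration by parts in $\lambda$ gives
$$\frac{N_b'(r)}{H(b,r)}=q(b)-\int_b^\infty\frac{H(\lambda,r)}{H(b,r)}\,|q'(\lambda)|\,d\lambda .\tag{2.5}$$
By the equality in (2.3), the ratio under the integral increases strictly to infinity with $r$. Hence (2.5) decreases strictly to $-\infty$.

For $\lambda\ge L$, (2.3) and (A) give
$$\log\frac{H(\lambda,L/4)}{H(\ell,L/4)}\le\frac{L\lambda}4-\frac{\lambda^2-1}2+p\log\frac\lambda\ell\le0 .$$
Since $q(\ell)=1=\int_L^\infty|q'|$, it follows that $N_\ell'(L/4)\ge0$. Thus $\Gamma_b(L/4)\ge L/4$ for all $b\ge\ell$. Consequently, each $b\ge\ell$ determines a point $\mu(b)\ge L/4$ such that
$$\Gamma_b(r)-r\ \text{ has the sign of }\ \mu(b)-r\qquad(r>0).$$

The function $\mu$ is strictly increasing. For each $v>\mu(\ell)$ there is a unique $b(v)>\ell$ with $\Gamma_{b(v)}(v)=v$, and $\mu(b)>v$ holds exactly when $b>b(v)$. We set $b(v)=\ell$ for $v\le\mu(\ell)$.

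*Step 2: $\mu(r)\ge r$ for finite $r\in[\ell,M]$.* Only $r\ge L/4$ needs proof. Write $\tau=\tau(r)$. By (2.5), Lemma 2.2 and an integration by parts,
$$\frac{N_r'(r)}{H(r,r)}\ge-\int_0^\infty(\tau-v)e^{\tau v-v^2/2}q(r+v)\,dv .$$
The integrand is negative for $v>V$. On $[0,V)$, the function $q(r+v)e^{\beta v}$ is nondecreasing, while $\tau-v$ changes sign at $v=\tau$. The integral is therefore at most $q(r+\tau)e^{\beta\tau}J_V(\beta,\tau)\le0$. So $N_r'(r)\ge0$, as required.

*Step 3: the posterior loss of a pilot.* Attach to each $\theta$ with $\|\theta\|>\ell$ the radius $m(\theta)=\mu(\|\theta\|)\wedge M$, and put
$$Q_x(\xi)=\int_{\|\theta\|>\ell}\|T_{m(\theta)}\xi-\theta\|^2\,\phi_p(x-\theta)\,q(\|\theta\|)\,d\theta,\qquad\xi\in\mathbb R^p .$$
For a unit vector $w$ and $g\ge0$, we have $\|T_m(gw)-\theta\|^2=\|\theta\|^2+2\int_0^{g\wedge m}(v-\theta\cdot w)\,dv$. Hence, for $x\neq0$,
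$$Q_x(gw)=Q_x(0)+2\int_0^{g\wedge M}N_{b(v)}(r)\Big\{v-\Gamma_{b(v)}(r)\,\frac{w\cdot x}{r}\Big\}\,dv .\tag{2.6}$$
Let $r_0=\mu(\ell)\wedge M\ge L/4$. For $r_0<v<M$, the difference $v-\Gamma_{b(v)}(r)$ has the sign of $v-r$, because $\Gamma_{b(v)}$ is strictly increasing and fixes $v$.

Suppose that $r\ge r_0$. For $v<r_0$ we then have $\Gamma_{b(v)}(r)=\Gamma_\ell(r)\ge\Gamma_\ell(r_0)\ge r_0>v$. So (2.6) is minimized by $w=x/r$ and $g=r$, that is,
$$Q_x(\xi)\ge Q_x(x)\quad\text{for all }\xi .\tag{2.7}$$

Suppose instead that $r<r_0$. The integrand in (2.6) is nonnegative for $v>r_0$, so $Q_x(\xi)\ge Q_x(T_{r_0}\xi)$. Every $m(\theta)$ is at least $r_0$. Therefore, on $\Theta(r_0)$, the function $Q_x(\xi)$ is a constant plus $N_\ell(r)\|\xi-\Gamma_\ell(r)x/r\|^2$. Using $\|u_1-u_2\|^2\ge\frac12\|u_1\|^2-\|u_2\|^2$, we obtain
$$Q_x(\xi)-Q_x(x)\ge\tfrac12N_\ell(r)\|T_{r_0}\xi-x\|^2-2N_\ell'(r)^2/N_\ell(r).$$
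In this range, $0\le N_\ell'(r)\le H(\ell,r)$ by (2.5). Also,
$$N_\ell(r)\ge N_\ell(0)\ge\Pr(\chi_1^2>1)-p/L^2\ge\tfrac14 .$$
Thus
$$Q_x(\xi)-Q_x(x)\ge\tfrac18\|T_{r_0}\xi-x\|^2-8H(\ell,r)^2 .\tag{2.8}$$

*Step 4: integration.* If $\ell<\|\theta\|\le M$, Step 2 gives $m(\theta)\ge\|\theta\|\vee L/4$, so $\Delta_\delta(\theta,m(\theta))\ge0$. Both risks involved are then at most $p$. If $\|\theta\|>M$, both are at most $4\|\theta\|^2$. Since $q$ decays exponentially, Fubini's theorem applies and gives
$$\int\{Q_x(\delta(x))-Q_x(x)\}\,dx\le4\int_{\|\theta\|>M}\|\theta\|^2q(\|\theta\|)\,d\theta .$$
Next, $H(\ell,\|x\|)$ is the norm of the convolution of $\nabla\phi_p$ with the indicator of $\Theta(\ell)$. By Young's inequality,
$$\int H(\ell,\|x\|)^2dx\le|\Theta(\ell)|^2\,\tfrac p2(4\pi)^{-p/2}\le|\Theta(\ell)|^2 .$$
Combine these two bounds with (2.7) and (2.8). Since $T_{L/4}$ is a contraction that fixes $\Theta(L/4)$ and satisfies $T_{L/4}T_{r_0}=T_{L/4}$, we obtain (2.4). $\square$

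## 3 Risk comparisons over a range of radii

### 3.1 Fixed $p$

**Theorem 3.1.** *Let $p\ge1$ and $m_0>0$. If a pilot $\delta$ is safe at every $m\ge m_0$, then $\delta(x)=x$ for almost all $x$.*

**Proof.** Fix $\ell\in(0,1]$. We apply Lemma 2.3 with $M=\infty$ and $\psi=1_{[L,\infty)}$. Condition (A) holds for large $L$. So does (B), with $\beta=1$ and $V=\infty$, because $J_\infty(1,\tau)<0$ for small $\tau$ and $\tau(r)\to0$ as $r\to\infty$.

Given $B>0$, take $L$ so large that also $L/4\ge B\vee m_0$. Then (2.4) and the contraction property of $T_B$ give
$$\int_{\Theta(B)}\|T_B\delta(x)-x\|^2dx\le64|\Theta(\ell)|^2 .$$
Letting $\ell\to0$ shows that $T_B\delta(x)=x$, and hence $\delta(x)=x$, for almost all $x$ with $\|x\|<B$. Since $B$ is arbitrary, the result follows. $\square$

Thus every estimator that dominates $X$ in the unrestricted problem, once truncated, is strictly worse than the mle at some $\theta\in\Theta(m)$, for arbitrarily large values of $m$. For the familiar shrinkage rules, this already happens at radii of order $p$.

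**Proposition 3.1.** *Let $\delta(x)=a(r)x$, where $a:(0,\infty)\to[0,1]$ is nondecreasing and not identically $1$. If $m\ge\sqrt{2\pi}\,p$, then $\Delta_\delta(\theta,m)<0$ for $\|\theta\|=m$.*

**Proof.** Put $K(r)=r\wedge m-\gamma_m(r)$ and $D(r)=r\wedge m-(a(r)r)\wedge m$. For $r\le m$ we have $D=(1-a(r))r$. For $r>m$ we have $D\le(1-a(r))r$ and $K>0$. Hence
$$G_m=2DK-D^2\le2(1-a(r))\,rK-D^2 .$$
We have $E_\theta R\gamma_m(R)=E_\theta(X\cdot\theta)=m^2$. Also, $R\ge m+Z$ with $Z=\theta\cdot(X-\theta)/m\sim N(0,1)$. Therefore
$$E_\theta\,RK(R)=p-E_\theta\,R(R-m)_+\le p-\frac m{\sqrt{2\pi}}-\frac12<0 .$$
Since $K(r)/r$ increases on $(0,m)$ and $K>0$ on $[m,\infty)$, the function $K$ changes sign once, from negative to positive, at some $r^*$. It follows that
$$\Delta_\delta(\theta,m)\le2(1-a(r^*))\,E_\theta RK(R)-E_\theta D(R)^2 .$$
This is negative because $D>0$ near the origin. $\square$

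The proposition covers all pilots $aX$ with $0\le a<1$ and, for $p\ge3$, the positive-part James–Stein pilot.

### 3.2 The threshold for large $p$

For $y\in\mathbb R$ and large $p$, define
$$M_p(y)=p\left(\tfrac12\log p+\tfrac34\log\log p+\tfrac14\log\pi-\tfrac12-y\right)^{1/2}.$$

**Theorem 3.2.** *Fix $y\in\mathbb R$ and $c\ge0$.*

**(a)** *Suppose that $y>\frac12\log(1+c^2)$. There are equivariant pilots $\delta_p$ such that, for all large $p$, $T_m\delta_p$ dominates the mle on $\Theta(m)$ for every $m\in(0,M_p(y)]$. For each $c'\in[0,c]$ and $\|\theta\|=c'\sqrt p$, these pilots satisfy*
$$\frac{\mathcal R(\theta,T_m\delta_p)}p\to\frac{c'^2}{1+c'^2},\qquad\text{uniformly in }m\ge\|\theta\| .$$

**(b)** *Suppose that $y<\frac12\log(1+c^2)$. There is $\omega>0$ such that the following holds for all large $p$. If a pilot $\delta$ is safe at every radius in $[p/(4\log p),M_p(y)]$, then for each $m\in[c\sqrt p,M_p(y)]$ the average of $|\Delta_\delta(\theta,m)|$ over $\|\theta\|=c\sqrt p$ is at most $e^{-\omega p}$. If $y<0$, the bound holds at every point of this sphere.*

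Before the proof, we express the result in the framework of [9]. For $d>0$ and $0\le c\le d$, let $w_p(M;d,c)$ be the supremum, over pilots safe at all $m\le M$, of the average over $\|\theta\|=c\sqrt p$ of the relative gain
$$\Delta_\delta(\theta,d\sqrt p)\big/\mathcal R(\theta,T_{d\sqrt p}X).$$

**Corollary 3.1.** *Let $e_0=\big(d\wedge\sqrt{1+c^2}-c^2/\sqrt{1+c^2}\big)^2$. Then*
$$\lim_{p\to\infty}w_p(M_p(y);d,c)=\begin{cases}\dfrac{e_0}{e_0+c^2/(1+c^2)}&\text{if }y>\frac12\log(1+c^2),\\[2mm]0&\text{if }y<\frac12\log(1+c^2).\end{cases}$$

**Proof.** We have $R/\sqrt p\to\sqrt{1+c^2}$ in probability. By Lemma 5.1(c), the Bayes risk $\lambda^2-E_\theta\gamma_\lambda(R)^2$ on the sphere, divided by $p$, tends to $c^2/(1+c^2)$. No estimator has a smaller average risk. By (2.2), the risk of the mle, divided by $p$, tends to $c^2/(1+c^2)+e_0$. Now apply Theorem 3.2, noting that the pilot $X$ is safe and has gain zero. $\square$

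**Example 1.** The nonzero limit is $\max_ah(a,d,c)$, which is attained at $a=c^2/(1+c^2)$ [9, Remark 1]. Take $d=1$. The truncated linear minimax estimator gains $75\%$ at the centre and $14.6\%$ on the boundary [9, Example 3]. If $y>\frac12\log2$, one pilot that is safe up to $M_p(y)$ gains, in the limit, $100\%$ and $14.6\%$. If $0<y<\frac12\log2$, the full gain at the centre is still available, but the average gain on the boundary is lost. If $y<0$, both are lost.

The two parts of the proof share a rate function. Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function, and let $\Lambda=\phi/\bar\Phi$. For $t>0$, let $z(t)$ be the solution of $\Lambda(z)-z=t$, and put
$$\kappa(t)=\Lambda(z(t)),\qquad\Psi(u)=\int_0^u\kappa\Big(\frac1{2v}\Big)dv .$$
The function $\kappa$ is decreasing, and its properties are established in Lemma 5.2. From now on, write $M=M_p(y)$, $u=M/p$ and $\zeta=p^{-1/4}$. Substitution in Lemma 5.2(b) gives
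$$Me^{-\Psi(u)}=(e^y+o(1))\sqrt p,\qquad\Psi((1\pm\zeta)u)=\Psi(u)+o(1),\qquad\Psi(u)=O(\log p).\tag{3.1}$$

**Remark 1.** The following heuristic, which is not used in the proofs, explains the threshold. Suppose that a pilot shortens $x$ by an amount $s(r)$. Safety on the boundary at successive radii forces $r^{p-1}s(r)$ to grow at the logarithmic rate $\kappa(p/(2r))$. Since $s$ cannot become large, appreciable shrinkage is possible only for $r$ below about $Me^{-\Psi(u)}$. This has to exceed the typical value $\sqrt{(1+c^2)p}$ of $R$.

**Proof of Theorem 3.2(b).** We apply Lemma 2.3 with $\ell=1$, $L=p/\log p$ and
$$\psi(\lambda)=\kappa\Big(\frac p{2(1-\zeta)\lambda}\Big)1\{\lambda\ge L\}.$$
Condition (A) holds for large $p$. For (B), take $V=\sqrt p$ and $\beta=\kappa(t)$, where $t=p/\{2(1-\zeta)(r+\sqrt p)\}$. Uniformly in $r\in[L/4,M]$,
$$\tau(r)=\frac p{2r}(1+o(\zeta)),\qquad t=\frac p{2r}(1+\zeta+o(\zeta)),\qquad\frac1{2u}\le\frac p{2r}\le2\log p .$$
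Hence $t-\tau(r)\ge p^{-1/2}$, and Lemma 5.2(c) gives (B).

By (3.1),
$$-\log q(M)=\frac p{1-\zeta}\Big\{\Psi((1-\zeta)u)-\Psi\Big(\frac{1-\zeta}{\log p}\Big)\Big\}=p\{\Psi(u)+o(1)\}.$$
We have $\psi(M)\to\infty$ and $(p+1)/M\to0$. So $\lambda^{p+1}q(\lambda)$ has logarithmic derivative at most $-1$ on $[M,\infty)$, and the last integral in (2.4) is at most $A_pM^{p+2}q(M)$. Since $|\Theta(1)|=(2\pi e/p)^{p/2}e^{o(p)}$, we conclude that
$$\int_{\Theta(L/4)}Y(x)^2dx\le(2\pi e)^{p/2}e^{p(y+o(1))},\qquad Y(x)=\|T_{L/4}\delta(x)-x\| .\tag{3.2}$$
The term $o(1)$ does not depend on $\delta$.

If $\|x\|\le L/8$, then either $T_{L/4}\delta(x)=\delta(x)$ or $Y(x)\ge L/8\ge1$. In both cases $\|T_m\delta(x)-T_mx\|\le2MY(x)$ for $m\le M$. Hence, for $\|\theta\|\le m\le M$ and any Borel set $S\subset\Theta(L/8)$,
$$|\Delta_\delta(\theta,m)|\le8M^2\Big\{\big(E_\theta[Y^2;X\in S]\big)^{1/2}+\Pr\nolimits_\theta(X\notin S)\Big\}.\tag{3.3}$$

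Let $\lambda=c\sqrt p$. Choose $z_0$ with $e^y<z_0<\sqrt{1+c^2}$, and take $S=\{x:z_0\sqrt p\le\|x\|\le L/8\}$. By Gaussian concentration, $\Pr_\theta(X\notin S)$ is exponentially small in $p$. For $p\ge3$ the variable $R^2$ has an independent $\chi_2^2$ summand, so its density is at most $1/2$ and $f_\lambda(r)\le r$. On $S$, this gives
$$n_\lambda(r)\le r^{2-p}/A_p\le(2\pi e)^{-p/2}z_0^{-p}e^{o(p)} .$$
By (3.2), the average of $E_\theta[Y^2;X\in S]$ over the sphere is at most $e^{p(y-\log z_0+o(1))}$. The first claim follows from (3.3) and Jensen's inequality.

If $y<0$, choose instead $z_0\in(0,1)$ with $z_0^2>1+2y$, and take $S=\{x\in\Theta(L/8):\|x-\theta\|\ge z_0\sqrt p\}$. Again $\Pr_\theta(X\notin S)$ is exponentially small. On $S$ we have $\phi_p(x-\theta)\le(2\pi)^{-p/2}e^{-pz_0^2/2}$, so (3.2) and (3.3) give the pointwise claim. $\square$

**Proof of Theorem 3.2(a).** *The pilot.* Choose constants with
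$$\sqrt{1+c^2}<b_1<b_2<e^y\wedge2b_1,$$
and put $r_i=b_i\sqrt p$ and $\varepsilon=p^{-1/3}$. Let $\delta_p(x)=g(r)x/r$ with $g(r)=r-s(r)$, where $s$ is the continuous function defined as follows:

- $s(r)=r\wedge(p/r)$ on $[0,r_1]$;
- $s$ is affine on $[r_1,r_2]$, with $s(r_2)=\varepsilon$;
- on $[r_2,M]$,
$$s(r)=\varepsilon\Big(\frac{r_2}r\Big)^{p-1}\exp\int_{r_2}^r\Big\{2\varepsilon+\kappa\Big(\frac p{2(1+\zeta)v}\Big)\Big\}dv;$$
- $s(r)=s(M)$ for $r\ge M$.

Since $b_2<2b_1$, for large $p$ the affine piece lies below the tangent to $p/r$ at $r_1$. Thus $s(r)\le p/r$ on $(0,r_2]$. On $[r_2,M]$, the function $\log s$ is convex, and (3.1) gives
$$\log\{s(M)/\varepsilon\}\le p\{\log b_2-y+o(1)\}<0 .$$
Hence $s\le\varepsilon$ on $[r_2,\infty)$. In particular, $0\le s(r)\le r\wedge\sqrt p$ everywhere.

Put $\sigma(r)=s(r\wedge r_2)\ge s(r)$ and
$$F(r)=r^{p-1}s(r)\exp\Big(-\tfrac12\int_0^r\sigma\Big).$$
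On $(0,r_2)$ we have $\sigma\le p/r$ and $s'/s\ge-O(1/\varepsilon)$. So $F'/F\ge(p/2-1)/r_2-O(p^{1/3})$ there. Together with the definition of $s$ on $[r_2,M]$, this shows that, for large $p$ and almost everywhere,
$$\frac{F'}F\ge\varepsilon\ \text{ on }(0,M),\qquad\frac{F'(r)}{F(r)}\ge\kappa\Big(\frac p{2(1+\zeta)r}\Big)\ \text{ on }(r_2,M).\tag{3.4}$$

*The risk.* Let $\|\theta\|=c'\sqrt p$ with $c'\le c$. In probability, $R^2/p\to1+c'^2<b_1^2$ and $X\cdot\theta/p\to c'^2$. It follows that
$$\frac{\|\delta_p(X)-\theta\|^2}p\to\frac{c'^2}{1+c'^2},\qquad\frac{\|\delta_p(X)\|}{\sqrt p}\to\frac{c'^2}{\sqrt{1+c'^2}}\le c' .$$
Truncation at any $m\ge\|\theta\|$ therefore moves $\delta_p(X)$ by $o_P(\sqrt p)$, uniformly in $m$. The bound $\|T_m\delta_p(X)\|\le R$ provides uniform integrability, and the stated limit follows.

*Dominance.* At $\theta=0$ the gain is strictly positive for every $m>0$, so it remains to prove safety. By Lemma 2.1, it suffices to rule out a sequence $p\to\infty$ with $\lambda=\lambda_p\in(0,M]$ and $\int G_\lambda f_\lambda<0$. Passing to a subsequence, we may assume that $\lambda/\sqrt p\to\nu\in[0,\infty]$. In each of the three cases below, we show that the integral is eventually nonnegative.

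**Case 1: $\nu=0$.** If $r\ge\lambda+\sqrt p$, then $g(r)\ge\lambda$ and $G_\lambda(r)=0$. Otherwise $\gamma_\lambda(r)\le\lambda^2r/p\le(r\wedge\lambda)/2$ for large $p$, so $G_\lambda(r)\ge0$.

**Case 2: $0<\nu<b_2$.** Uniformly for $z\in[0,b_2]$,
$$g(z\sqrt p)/\sqrt p\to\bar g(z),\qquad\gamma_\lambda(z\sqrt p)/\sqrt p\to\bar\gamma(z),$$
with $\bar\gamma$ as in Lemma 5.1(c). The function $\bar g$ is continuous, vanishes on $[0,1]$ and increases strictly on $[1,b_2]$. It satisfies $\bar g(b_2)=b_2$, and $z-1/z\le\bar g(z)<z$ on $(0,b_2)$. Let $z_1\in(\nu,b_2)$ solve $\bar g(z_1)=\nu$, and let $z_0=z_1\wedge\sqrt{1+\nu^2}>\nu$.

We claim that $\bar g\wedge\nu\ge\bar\gamma$ on $[z_0,b_2]$. For $z\ge z_1$, this follows from $\bar\gamma<\nu$. For $z\ge\sqrt{1+\nu^2}$, it follows from $\bar\gamma<\nu$ and $\bar\gamma(z)\le z-1/z$. Thus $\nu+\bar g\wedge\nu-2\bar\gamma>0$ on $[z_0,b_2]$. By continuity, this persists on $[z_0-3\eta,b_2]$ for some $\eta>0$ with $z_0-3\eta>\nu$.

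Write $t_j=(z_0-j\eta)\sqrt p$. For large $p$, we obtain:

- $G_\lambda\ge0$ on $[t_3,\infty)$, since $G_\lambda$ vanishes beyond $r_2$;
- $G_\lambda\ge1$ on $[t_2,t_1]$, since $\bar g<\nu$ on the corresponding range of $z$;
- $|G_\lambda|\le2\lambda^2$ everywhere.

By (2.1),
$$\frac{f_\lambda'(r)}{f_\lambda(r)}=r\Big\{\frac{p-1}{r^2}-1+\frac{\gamma_\lambda(r)}r\Big\}.$$
The expression in braces decreases in $r$. At $r=t_1$ it has a positive limit, because $z_0-\eta<\sqrt{1+\nu^2}$. So $f_\lambda$ increases on $(0,t_1]$, and $f_\lambda(t_2)/f_\lambda(t_3)$ grows exponentially in $p$. Therefore
$$\int G_\lambda f_\lambda\ge\eta\sqrt p\,f_\lambda(t_2)-2\lambda^2t_3f_\lambda(t_3)>0 .$$

**Case 3: $b_2\le\nu\le\infty$.** Eventually $\lambda-1\ge\sqrt p$. Put $\bar\sigma=\sigma(\lambda-1)$, which is the supremum of $\sigma$ on $[\lambda-1,\infty)$. If $\nu=b_2$, then $\bar\sigma=o(\sqrt p)$. If $\nu>b_2$, then eventually $\bar\sigma=\varepsilon=o(p/M)$. In either event, $\bar\sigma=o(p/\lambda)$.

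By Lemma 5.1(b),
$$\lambda-\gamma_\lambda(r)\ge\frac{\lambda k}{k+\lambda r}\quad\text{for all }r,\qquad\text{so that}\qquad\lambda-\gamma_\lambda(r)\ge\frac p{6\lambda}\quad\text{for }r\le2\lambda .\tag{3.5}$$
For $r\ge2\lambda$, we have $G_\lambda(r)=0$. For $\lambda\le r\le2\lambda$, the second factor of $G_\lambda$ is at least $2(\lambda-\gamma_\lambda)-\bar\sigma>0$. So $G_\lambda\ge0$ on $[\lambda,\infty)$.

For $r<\lambda$, we have $G_\lambda\ge s\{2(r-\gamma_\lambda)-\sigma\}$. With $W(r)=n_\lambda(r)\exp(\frac12\int_0^r\sigma)$, this reads $G_\lambda f_\lambda\ge-2A_pFW'$. It thus suffices to show that $-\int_0^\lambda FW'\ge0$. We claim that this holds whenever there are $V\in(0,\lambda)$ and $\beta>0$ such that:

**(i)** $F'/F\ge\beta$ almost everywhere on $(\lambda-V,\lambda)$;

**(ii)** for some $r^*\in[\lambda-V,\lambda]$, $W'\ge0$ on $(\lambda-V,r^*)$ and $W'\le0$ on $(r^*,\lambda)$;

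**(iii)** $\beta\int_0^Ve^{-\beta v}W(\lambda-v)\,dv\ge W(\lambda)$.

Indeed, let $r_*=\lambda-V$ and $C=F(r^*)e^{-\beta r^*}$. Since $F(0)=0$ and $F'\ge0$, integration by parts and (i) give
$$-\int_0^{r_*}FW'\ge-F(r_*)W(r_*)\ge-Ce^{\beta r_*}W(r_*).$$
By (i) and (ii), $-FW'\ge-Ce^{\beta r}W'$ on $(r_*,\lambda)$. Adding the two contributions and integrating by parts once more, we get
$$-\int_0^\lambda FW'\ge C\Big\{\beta\int_{r_*}^\lambda e^{\beta r}W(r)\,dr-e^{\beta\lambda}W(\lambda)\Big\},$$
which is nonnegative by (iii). It remains to choose $V$ and $\beta$.

If $\lambda\le p/\log^2p$, take $V=1$ and $\beta=\varepsilon$. Then (i) follows from (3.4). On $(\lambda-1,\lambda)$, (3.5) gives
$$-\frac{W'}W=r-\gamma_\lambda-\frac\sigma2\ge\frac p{6\lambda}-1-\frac{\bar\sigma}2\ge\frac{\log^2p}7 .$$
This proves (ii). It also proves (iii), since $\varepsilon\int_0^1e^{(\log^2p/7-\varepsilon)v}dv\to\infty$.

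If $\lambda>p/\log^2p$, take $V=\sqrt p$ and $\beta=\kappa(t)$, where $t=p/\{2(1+\zeta)(\lambda-\sqrt p)\}$. As $\lambda-V>r_2$, (i) again follows from (3.4). On $(\lambda-V,\lambda)$,
$$-\frac{W'(r)}{W(r)}=r\Big\{1-\frac{\gamma_\lambda(r)}r-\frac\varepsilon{2r}\Big\},$$
and the expression in braces increases, which gives (ii). Finally, $\gamma_\lambda(\lambda-v)\le\gamma_\lambda(\lambda)$ and (3.5) imply, for $0\le v\le V$, that
$$W(\lambda-v)\ge W(\lambda)e^{\tau v-v^2/2},\qquad\text{where }\ \tau=\frac{\lambda k}{k+\lambda^2}-\frac\varepsilon2 .$$
Here
$$\tau=\frac p{2\lambda}(1+o(\zeta)),\qquad t=\frac p{2\lambda}(1-\zeta+o(\zeta)),\qquad\frac1{2u}\le\frac p{2\lambda}\le\frac{\log^2p}2 .$$
Hence $\tau-t\ge p^{-1/2}$, and (iii) follows from Lemma 5.2(c). This completes the proof. $\square$

## 4 Concluding remarks

The mle is inadmissible for each fixed radius, and so is its pilot $X$ when $p\ge3$. Nevertheless, no change of pilot improves the mle for all radii at once. Over a bounded range of radii, and for $\|\theta\|$ of order $\sqrt p$, the full gain from shrinkage can be kept up to $M\sim p\sqrt{\frac12\log p}$. This is far beyond the scale $m=d\sqrt p$ of the asymptotic results in [9]. It also exceeds, by a factor of order $\sqrt{\log p}$, what any linear pilot can do. The construction gets this far by switching the shrinkage almost off and then letting it grow back at the slowest rate that safety permits.

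Theorem 3.2 is asymptotic, and it leaves out the critical value $y=\frac12\log(1+c^2)$. Our impossibility results do not restrict estimators that are tailored to a single $m$. It would be of interest to know whether Theorem 3.1 extends to the dilates of other convex bodies, and what happens when the variance is unknown.

## 5 Appendix

**Lemma 5.1.** *Let $p\ge1$ and $z>0$.*

**(a)** *The function $\rho$ increases strictly from $0$ to $1$, and $\rho(z)/z$ decreases strictly from $1/p$.*

**(b)** *We have*
$$\frac z{k+\sqrt{z^2+(k+1)^2}}\le\rho(z)\le\frac z{k+\sqrt{z^2+k^2}}\le\frac z{k+z}.$$

**(c)** *If $\lambda/\sqrt p\to\nu\in[0,\infty)$ as $p\to\infty$, then, uniformly for bounded $z$,*
$$\frac{\gamma_\lambda(z\sqrt p)}{\sqrt p}\to\bar\gamma(z)=\frac{2\nu^2z}{1+\sqrt{1+4\nu^2z^2}} .$$
*For $\nu>0$ we have $\bar\gamma<\nu$, and $z-1/z-\bar\gamma(z)$ has the sign of $z-\sqrt{1+\nu^2}$.*

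**Proof.** For $p\ge2$, part (a) is standard (see [14] or [9, Lemma 5.1]) and part (b) is due to Amos [2]. For $p=1$, both are elementary because $\rho=\tanh$. The limit in (c) follows from (b). For the last assertion, note that $1-z^{-2}-\bar\gamma(z)/z$ increases strictly and vanishes at $z=\sqrt{1+\nu^2}$. $\square$

**Lemma 5.2.**

**(a)** *The function $\kappa$ is well defined and decreasing, $\kappa(0+)=\infty$, and $\phi(t)\le\kappa(t)\le1/t$.*

**(b)** *With $z=z(1/(2u))$, we have $\Psi(u)=u\Lambda(z)+\frac12\log\bar\Phi(z)$. As $u\to\infty$,*
$$\Psi(u)=u^2-\tfrac12\log u+\tfrac12-\tfrac14\log(8\pi)+o(1).$$

**(c)** *For all large $p$, the following holds for all $t,\tau\in[1/\log p,\log^3p]$, with $\beta=\kappa(t)$. If $t-\tau\ge p^{-1/2}$, then $J_{\sqrt p}(\beta,\tau)<0$. If $\tau-t\ge p^{-1/2}$, then $\beta\int_0^{\sqrt p}e^{(\tau-\beta)v-v^2/2}dv>1$.*

**Proof.** **(a)** The quantity $\Lambda(z)-z$ is the mean of the density proportional to $e^{-zv-v^2/2}$ on $v>0$. It decreases strictly from $\infty$ to $0$, its derivative being minus a variance. Thus $z(t)$ is well defined and decreasing, with $z(0+)=\infty$, and $0<\Lambda'=\Lambda(\Lambda-z)<1$. This gives the monotonicity of $\kappa$, its limit at $0$, and $t\kappa(t)<1$. Since $z(t)=\kappa(t)-t>-t$, we also have $\kappa(t)\ge\Lambda(-t)\ge\phi(t)$.

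**(b)** The proposed expression vanishes as $u\to0$. Its derivative in $u$ is
$$\Lambda+\Lambda\{u(\Lambda-z)-\tfrac12\}\frac{dz}{du}=\Lambda=\kappa\Big(\frac1{2u}\Big),$$
which proves the identity. The expansion $\Lambda(z)=z+z^{-1}-2z^{-3}+O(z^{-5})$ gives $u=z/2+z^{-1}+O(z^{-3})$. Hence
$$u^2=\frac{z^2}4+1+o(1),\qquad u\Lambda(z)=\frac{z^2}2+\frac32+o(1),$$
$$\log\bar\Phi(z)=-\frac{z^2}2-\frac12\log(2\pi)-\log(2u)+o(1).$$
Collecting terms gives the expansion of $\Psi$.

**(c)** An integration by parts shows that
$$J_\infty(\beta,\tau)=\beta\int_0^\infty e^{(\tau-\beta)v-v^2/2}dv-1=\frac\beta{\Lambda(\beta-\tau)}-1 .$$
This vanishes at $\tau=t$, because $\beta-t=z(t)$. Its derivative in $\tau>0$ is at least $\frac12\beta e^{-\beta-1/2}$, and (a) gives $\phi(\log^3p)\le\beta\le\log p$. Therefore, for large $p$ and $|\tau-t|\ge p^{-1/2}$, the quantity $J_\infty(\beta,\tau)$ has the sign of $\tau-t$ and absolute value at least $\exp(-\log^6p)$. Cutting either integral off at $\sqrt p$ changes the corresponding expression by at most $e^{-p/4}$. Both claims follow. $\square$
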